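# Distribution-free learning of full-rank ReLU embeddings from many-to-many associations in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Multi-view Graph Embedding (PMvGE) models link weights through the inner product of neural networks. Its existing learning guarantee assumes that a non-convex likelihood can be maximized globally. We prove that PMvGE is learnable in polynomial time when its networks are ReLU networks of fixed depth whose output matrix is injective on the hidden units. Widths, weights, condition numbers and ratios of link rates may be polynomially large.

If all view pairs are observed, the data vectors may follow any distribution on the unit ball. For two views with only cross-view links, we also require non-degenerate features. The number of links per node need not grow with the data dimension or the number of nodes. The learned encoder is a convex program, and the network weights are not recovered.

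With one hidden layer, a fixed rank deficiency is handled in quasi-polynomial time. Under two cryptographic assumptions, polynomial time is impossible if the deficiency is unbounded or the associations are one-to-one.

**Table 1.** Guarantees for learning ReLU networks with many hidden units. (Out): unknown output matrix. (Poly): polynomial time in the width and the accuracy. (Link): trained on links. (Rec): recovers the weights.

| | Data vectors | (Out) | (Poly) | (Link) | (Rec) |
|---|---|---|---|---|---|
| Goel et al. (2017) | any bounded | ✓ | | | |
| Bakshi et al. (2019) | Gaussian | full rank | ✓ | | ✓ |
| Ge et al. (2019) | symmetric | full rank | ✓ | | ✓ |
| Zhong et al. (2019) | Gaussian | | locally | ✓ | ✓ |
| **This paper** | any bounded, with (C-3) | full rank | ✓ | ✓ | |

## 1 Introduction

Images, tags and documents are often observed together with a graph of associations. Multi-view feature learning uses this graph to train one encoder for each type of data, so that new items can be compared in a shared space. Deep Canonical Correlation Analysis (Andrew et al., 2013) trains neural encoders on one-to-one pairs. PMvGE (Okuno et al., 2018) trains them on many-to-many associations, through a Poisson model of the link weights.

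Okuno et al. (2018) supported PMvGE with a universal approximation theorem and a consistency theorem for the maximum likelihood estimator. They explicitly set aside the computation of that estimator. Thus it remained open whether an efficient algorithm can learn the similarity, and whether many-to-many associations help it to do so.

There is a serious obstacle. Without assumptions on the data distribution, even a scalar network with one hidden layer is cryptographically hard to learn (Daniely and Vardi, 2021). Polynomial-time guarantees for wide ReLU networks have therefore relied on assumptions such as Gaussian or symmetric inputs, which exclude bag-of-words vectors.

Our starting point is that a node with many links reveals its whole feature vector. When the output matrix is injective, this vector is an unknown linear mixture of all the hidden units. We show that the mixture never has to be undone. The feature vector approximately solves a convex program, and the objective of that program can be learned by a perceptron.

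The results are the following.

(1) We show in Sections 5.1 and 5.2 that full-rank ReLU networks of fixed depth are learnable from input-output pairs in polynomial time, under every distribution on the unit ball. To our knowledge, this is new even for one hidden layer.

(2) We prove in Section 5.3 that PMvGE with such networks is learnable in polynomial time from a sparse graph, under conditions (C-1)–(C-3) of Section 3.3.

(3) We give in Section 5.4 a quasi-polynomial algorithm for one hidden layer with a fixed rank deficiency.

(4) We prove in Section 6, assuming hardness of sparse noisy parities and local pseudorandom generators, that polynomial time is lost with one-to-one associations or with unbounded deficiency.

## 2 Related works

**Theory of neural embeddings:** Approximation rates for inner-product models are given by Okuno et al. (2019) and Li et al. (2026). Zhong et al. (2019) analyze the training of two single-layer encoders on Gaussian data. Duranthon and Zdeborová (2023) use statistical physics to predict thresholds for a graph generated by one neuron with Gaussian inputs. Wikum et al. (2026) show that a small ReLU query encoder can be hard to learn by statistical queries.

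**Learning neural networks:** One unit is learnable under any bounded distribution (Kakade et al., 2011), which settles our supervised problem for one hidden layer if the output matrix is known. Kernel methods handle several ReLU units in time exponential in $1/\varepsilon$ (Goel et al., 2017). Damian et al. (2025) treat networks that depend on a fixed number of Gaussian directions.

The closest results are those of Ge et al. (2019) and Bakshi et al. (2019). Both use an output matrix of full column rank and recover the weights, for symmetric and Gaussian inputs respectively. Ge et al. also exploit the quadratic identity satisfied by a ReLU. We give up the recovery of weights, and remove the assumptions on the input distribution and on the rank of the hidden weights.

**Other ingredients:** Relaxing the ReLU identity to a semidefinite program comes from network verification (Raghunathan et al., 2018). Quadratic relations that survive a secret linear mixing were used in cryptanalysis by Patarin (1995). Henrion et al. (2023) represent functions as minimizers of polynomials, and Hazan and Ma (2016) use convex relaxations as improper decoders. Our update is the structured perceptron (Collins, 2002) with relaxed inference (Kulesza and Pereira, 2007), analyzed as in Zinkevich (2003). Our first stage follows Cai and Zhou (2013) and Guédon and Vershynin (2016).

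## 3 Model and conditions

### 3.1 Preliminaries

We observe $n$ independent nodes. Node $i$ has a view $d_i\in\{1,\dots,D\}$, equal to $d$ with probability $\eta^{(d)}$, and a data vector $x_i\sim q^{(d_i)}$. Each $q^{(d)}$ is an unknown distribution on the unit ball of $\mathbb R^{p_d}$, where $p_d\le p$.

Let $\mathcal D$ be the set of observed view pairs, and let $\mathcal I_n=\{(i,j):i<j,\ (d_i,d_j)\in\mathcal D\}$. Given the nodes, the link weights are independent:
$$
w_{ij}\sim\mathrm{Po}\Big(\frac cn\exp g_{ij}\Big),\qquad g_{ij}=\langle f^{(d_i)}(x_i),f^{(d_j)}(x_j)\rangle,\qquad (i,j)\in\mathcal I_n. \tag{1}
$$
The encoders $f^{(d)}$ take values in $\mathbb R^K$. The known number $c\le n$ regulates the number of links per node.

Estimated encoders $\hat f^{(d)}$ define a similarity $\hat g$ in the same way. Its risk on two new nodes is
$$
\mathcal R(\hat g)=E\big[\mathbf 1\{(d_1,d_2)\in\mathcal D\}\,(\hat g_{12}-g_{12})^2\big].
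$$

### 3.2 Full-rank networks

Write $\tilde x=(1,x)$. A ReLU network with $T$ hidden units in $L$ layers is
$$
h_j=\max(t_j,0),\qquad t_j=\langle b_j,\tilde x\rangle+\langle v_j,h\rangle,\qquad f(x)=Ah+A_0\tilde x, \tag{2}
$$
where $v_j$ is supported on the layers before that of unit $j$. For $\Gamma\ge2$, let $\mathcal N(L,\Gamma)$ be the set of such networks for which
$$
T,\ K,\ \|b_j\|,\ \|v_j\|,\ \|A\|,\ \|A_0\|,\ \sup_{\|x\|\le1}\|f(x)\|
$$
are all at most $\Gamma$.

The *deficiency* of $f$ is the number of eigenvalues of $A^\top A$ below $\Gamma^{-2}$. We call $f$ *full-rank* if its deficiency is zero. This requires $K\ge T$. The hidden weights may be linearly dependent, and $T$ may exceed $p$.

For $L=1$, examples are the encoders $\mathrm{ReLU}(B\tilde x)$ and their well-conditioned linear mixtures. For $L>1$, every hidden layer must feed the output, as in a residual network whose blocks write into linearly independent directions.

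### 3.3 Conditions

- **(C-1)** $D\le\Gamma$, each $f^{(d)}\in\mathcal N(L,\Gamma)$, and $\|f^{(d)}(x)\|^2\le\log\Gamma$ on the support of $q^{(d)}$.
- **(C-2)** Each $f^{(d)}$ is full-rank.
- **(C-3)** One of the following holds.
  - (a) $\mathcal D$ contains all view pairs, including every $(d,d)$.
  - (b) $D=2$, only cross-view links are observed, and $\eta^{(d)}E[f^{(d)}f^{(d)\top}]\succeq I/\Gamma$ for $d=1,2$.

Under (C-1), link rates differ by a factor of at most $\Gamma^2$. Case (a) includes 1-view learning.

The algorithm receives $K,L,\Gamma$ and an accuracy $\varepsilon\in(0,1/2]$. Running time counts arithmetic operations and eigendecompositions. Convex programs are solved to the stated additive accuracy.

## 4 Optimization

We first compute feature vectors for the observed nodes, and then fit an encoder to each view.

### 4.1 Feature vectors of the observed nodes

Find $\hat G$ that maximizes, within additive error $n$, the concave function
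$$
\ell_n(G)=\sum_{(i,j)\in\mathcal I_n}\Big(w_{ij}G_{ij}-\frac cn e^{G_{ij}}\Big)\quad\text{over}\quad G\succeq0,\ \ G_{ii}\le\log\Gamma. \tag{3}
$$
In case (a), put $\tilde G=\hat G$. In case (b), set the within-view blocks of $\hat G$ to zero, and let $\tilde G$ be twice the positive semidefinite part of the result.

Write the best rank-$K$ approximation of $\tilde G$ as $ZZ^\top$, with $Z\in\mathbb R^{n\times K}$. Let $y_i$ be the $i$-th row of $Z$, projected onto the ball of radius $\Gamma^2$. For each view, we pass its pairs $(x_i,y_i)$ to the procedure below, with $\Gamma^2$ in place of $\Gamma$.

### 4.2 Encoder defined by a convex program

We relax a candidate feature vector to a random vector $Y$, described by its moments. The set
$$
\mathcal M=\{M\succeq0:\ M_{00}=1,\ \operatorname{tr}M\le1+\Gamma^2\}
$$
consists exactly of the matrices $E[(1,Y)(1,Y)^\top]$ with $E\|Y\|^2\le\Gamma^2$. Let $M_y$ correspond to the constant $Y=y$.

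Let $\Phi(x,M)$ be $M\otimes\tilde x\tilde x^\top$, regarded as a vector, and put $\Psi=(\Phi,\Phi\Phi^\top)$. For $\theta=(a,\Lambda)$, define the energy
$$
\mathcal E_\theta(x,M)=\langle\theta,\Psi(x,M)\rangle=a^\top\Phi+\Phi^\top\Lambda\Phi. \tag{4}
$$
We use Euclidean norms for $\theta$ and $\Psi$, so $\|\Psi\|\le\Gamma^9$. The parameter set is $\Theta=\{\theta:\Lambda\succeq0,\ \|\theta\|\le N\}$, where $N$ is given by Theorem 5.1. The energy is linear in $\theta$ and convex in $M$.

Let $\hat M_\theta(x)$ minimize (4) over $\mathcal M$ within error $\varepsilon$. The encoder $\hat f_\theta(x)$ is the mean $EY$ stored in $\hat M_\theta(x)$.

To compute $\hat M_\theta$, we round $\theta$ to a grid within distance $\varepsilon/(4\Gamma^9)$, project it onto $\Theta$, and run a deterministic solver to accuracy $\varepsilon/2$. The set $\mathcal H$ of possible encoders is therefore finite, with
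$$
\log|\mathcal H|\le(p\Gamma)^{O(1)}\log(N/\varepsilon). \tag{5}
$$

### 4.3 Update of $\theta$

Given $(x_i,y_i)_{i=1}^n$ with $\|y_i\|\le\Gamma$, start from $\theta_1=0$ and iterate
$$
u_s=\frac1n\sum_{i=1}^n\big[\Psi(x_i,\hat M_{\theta_s}(x_i))-\Psi(x_i,M_{y_i})\big],\qquad
\theta_{s+1}=\mathrm{Proj}_\Theta(\theta_s+\gamma u_s). \tag{6}
$$
The step size is $\gamma=\varepsilon/(4\Gamma^{18})$. After $\lceil N^2/(\gamma\varepsilon)\rceil$ rounds, return the encoder $\hat f_{\theta_s}$ with the smallest value of $\sum_i\|\hat f_{\theta_s}(x_i)-y_i\|^2$.

### 4.4 Computational cost

Training and evaluation take time polynomial in $n,p,\Gamma,N$ and $1/\varepsilon$. The exponents are large, and we have not optimized them.

## 5 Full-rank PMvGE is learnable in polynomial time

In Sections 5.1–5.3, $C$ denotes constants that depend only on the depth $L$.

### 5.1 A convex energy represents every full-rank network

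**Theorem 5.1.** Let $f\in\mathcal N(L,\Gamma)$ be full-rank. There is $\theta_*=(a,\Lambda)$ with $\Lambda\succeq0$ and $\|\theta_*\|\le N:=(\Gamma/\varepsilon)^C$ such that
$$
\mathcal E_{\theta_*}(x,M)-\mathcal E_{\theta_*}(x,M_{f(x)})\ \ge\ E\|Y-f(x)\|^2-\varepsilon \tag{7}
$$
for all $\|x\|\le1$ and $M\in\mathcal M$, where $Y$ has moment matrix $M$.

The proof is in Supplement A.

**Illustrative example.** Let $f(x)=A\,\mathrm{ReLU}(t)$, where $t=B\tilde x$ and $A$ is invertible. Put $U=2A^{-1}Y-t$. Then $Y=f(x)$ exactly when $U_j=|t_j|$ for every $j$. Consider
$$
-\sum_jEU_j+\lambda\sum_j\big(EU_j^2-t_j^2\big)^2 .
$$
For large $\lambda$, the second term fixes the magnitude of each $U_j$, and the first selects its sign. This energy has the form (4) for every $A$ and $B$. Higher accuracy only requires a larger $\lambda$. By contrast, approximating ReLU itself by a polynomial requires degree of order $1/\varepsilon$.

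### 5.2 The energy is learnable under any data distribution

**Theorem 5.2.** Let $f\in\mathcal N(L,\Gamma)$ be full-rank. Take any $\|x_i\|\le1$ and $\|y_i\|\le\Gamma$, and put $\delta=\frac1n\sum_i\|y_i-f(x_i)\|$. The procedure of Section 4.3 returns $\hat f$ with
$$
\frac1n\sum_i\|\hat f(x_i)-f(x_i)\|^2\le3\varepsilon+(\Gamma/\varepsilon)^C\delta. \tag{8}
$$
Suppose also that the $x_i$ are independent draws from a distribution $q$, and that $n\ge(p\Gamma/\varepsilon)^C$. Then, with probability at least $1-e^{-\sqrt n}$,
$$
E_q\|\hat f-f\|^2\le4\varepsilon+(\Gamma/\varepsilon)^C\delta.
$$

The proof is in Supplement B. The errors $y_i-f(x_i)$ may be adversarial, and the tolerance to them does not depend on $p$. This allows us to use feature vectors estimated from a sparse graph.

### 5.3 The similarity is learnable from links

**Theorem 5.3.** Assume model (1) and (C-1)–(C-3), and let
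$$
c\ge(\Gamma/\varepsilon)^C,\qquad n\ge(p\Gamma/\varepsilon)^C.
$$
Run the algorithm of Section 4, fitting the encoders with accuracy $\varepsilon/(64\Gamma^4)$. It takes time polynomial in $n$, and $\mathcal R(\hat g)\le\varepsilon$ with probability at least $1-e^{-\sqrt n}$.

The proof is in Supplement C. If $\hat g$ is clipped to $[-\log\Gamma,\log\Gamma]$, its expected log-likelihood on a new pair is within $(c/n)\Gamma\varepsilon/2$ of the maximum over all similarities. Thus the predictive goal of global likelihood maximization is reached in polynomial time.

### 5.4 A fixed rank deficiency costs at most quasi-polynomial time

**Theorem 5.4.** Let $L=1$, and replace full rank by deficiency at most $k$. A modified encoder satisfies Theorems 5.2 and 5.3, with each bound of the form $X^C$ replaced by $\exp((\log X)^{C_k})$. Here $C_k$ depends only on $k$. The running time is polynomial in $n$ and $\exp((\log(p\Gamma/\varepsilon))^{C_k})$.

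The proof is in Supplement D.

## 6 Many-to-many associations and rank conditions are needed

For a uniform secret $\zeta\in\{\pm1\}^m$, consider samples $(I,b)$, where $I$ is a uniform ordered $\kappa$-tuple of distinct indices. We call the labels $b$ *pseudorandom* if every polynomial-time test has advantage at most $1/3$, for all large $m$, in distinguishing them from independent uniform labels.

- **(H-1)** For every $s$ there is $\kappa$ such that $m^s$ labels $b=\prod_{i\in I}\zeta_i$, each flipped independently with probability $1/4$, are pseudorandom.
- **(H-2)** For every $s$ there are $\kappa$ and $P:\{\pm1\}^\kappa\to\{0,1\}$ such that $m^s$ labels $b=P(\zeta_I)$ are pseudorandom.

(H-1) is the polynomial-sample form of the sparse noisy parity assumption (cf. Alekhnovich, 2003). (H-2) is the local pseudorandom generator assumption used by Daniely and Vardi (2021).

**Theorem 6.1.** Let $L=1$ and assume (C-1). In each setting below, no algorithm achieves $\mathcal R(\hat g)\le\varepsilon$ with probability $0.9$ using sample size, training time and evaluation time $(p\Gamma/\varepsilon)^{O(1)}$.

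1. Under (H-1): (C-2) and (C-3b) hold, but the associations are one-to-one. That is, the data are independent linked pairs with law proportional to $e^g\,q^{(1)}\otimes q^{(2)}$.
2. Under (H-2): $D=1$, and the deficiency may be as large as $\omega(\Gamma)$, for any fixed function $\omega\to\infty$.
3. Under (H-2): $D=2$, only cross-view links are observed, and (C-2) holds, but the second-moment condition in (C-3b) is dropped.

The proof is in Supplement E. Parts 2 and 3 adapt the reduction of Daniely and Vardi (2021). Part 1 and Theorem 5.3 concern the same family of similarities. Under (H-1), many-to-many associations therefore give a super-polynomial computational advantage.

## 7 Conclusion

We proved that PMvGE with full-rank ReLU networks of fixed depth is efficiently learnable under (C-1)–(C-3), without Gaussianity or symmetry of the data. The guarantee concerns the algorithm of Section 4. It does not cover minibatch SGD, or the wide tanh networks used in the experiments of Okuno et al. (2018). Polynomial time for a fixed positive deficiency remains open.

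---

# Supplementary Material

## A Proof of Theorem 5.1

Let $\mathrm{gap}_\theta(x,M)=\mathcal E_\theta(x,M)-\mathcal E_\theta(x,M_{f(x)})$. Call a function $V(x,M)$ *controlled* if there is a constant $C$ with the following property. For every $\varepsilon\in(0,1/2]$, some $\theta$ with $\Lambda\succeq0$ and $\|\theta\|\le(\Gamma/\varepsilon)^C$ satisfies $V\le\mathrm{gap}_\theta+\varepsilon$ everywhere.

We use three rules.

1. A function bounded above by a controlled function is controlled.
2. A combination of $\Gamma^{O(1)}$ controlled functions with a common exponent, and with coefficients in $[0,\Gamma^{O(1)}]$, is controlled. Use accuracy $\varepsilon/\Gamma^{O(1)}$ for each term and combine the parameters.
3. If $V\ge0$ is controlled, then so is $\sqrt V$. Use $\sqrt V\le\varepsilon/2+V/(2\varepsilon)$, and control $V$ with accuracy $\varepsilon^2$.

Let $A^+$ be the pseudoinverse of $A$. By full rank, $A^+A=I$ and $\|A^+\|\le\Gamma$. Define
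$$
H=A^+(Y-A_0\tilde x),\qquad \tau_j=\langle b_j,\tilde x\rangle+\langle v_j,H\rangle,\qquad U_j=2H_j-\tau_j.
$$
When $Y=f(x)$, these equal $h$, $t_j$ and $|t_j|$. They are affine in $(x,Y)$, with coefficient vectors of norm $\Gamma^{O(1)}$. Write $\|\cdot\|_2$ for the $L^2$ norm over $Y$. Then $\|U_j\|_2$, $\|\tau_j\|_2$ and $|t_j|$ are at most some $R=\Gamma^{O(1)}$.

The expectation of a product of two such affine functions is a linear functional of $\Phi$, of norm $\Gamma^{O(1)}$. Put
$$
\Delta_j=|t_j|-EU_j,\qquad r_j=E[U_j^2-\tau_j^2].
$$
The function $\Delta_j$ is the gap of the energy $-EU_j$. Since $r_j$ vanishes at $Y=f(x)$, the function $r_j^2$ is the gap of the convex energy $r_j^2$. Both are therefore controlled. Applying rule 3 twice, $|r_j|^{1/2}$ is controlled.

Let $\beta_j=\|\tau_j-t_j\|_2\le2R$ and $\rho_j=\beta_j+|r_j|^{1/2}$. We have
$$
EU_j\le\|U_j\|_2\le\|\tau_j\|_2+|r_j|^{1/2}\le|t_j|+\rho_j .
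$$
In particular $\Delta_j+\rho_j\ge0$, and hence
$$
E(U_j-|t_j|)^2=\|U_j\|_2^2-t_j^2+2|t_j|\Delta_j\le2R\rho_j+2R(\Delta_j+\rho_j).
$$
Since $2(H_j-h_j)=(U_j-|t_j|)+(\tau_j-t_j)$, it follows that
$$
E(H_j-h_j)^2\le\tfrac12E(U_j-|t_j|)^2+\tfrac12\beta_j^2\le R(\Delta_j+3\rho_j). \tag{9}
$$

Let $V_l$ be the sum of $E(H_j-h_j)^2$ over the first $l$ layers, with $V_0=0$. For a unit $j$ in layer $l$, we have $\beta_j\le\Gamma\sqrt{V_{l-1}}$. If $V_{l-1}$ is controlled, then so is $\rho_j$, and (9) shows that $V_l$ is controlled. Thus $V_L$ is controlled, with an exponent depending only on $L$.

Finally,
$$
Y-f(x)=A(H-h)+(I-AA^+)(Y-A_0\tilde x)
$$
is an orthogonal decomposition. The first term has expected squared norm at most $\Gamma^2V_L$. The expected squared norm of the second is a linear functional of $\Phi$, of norm $\Gamma^{O(1)}$, that vanishes at $Y=f(x)$. Hence $E\|Y-f(x)\|^2$ is controlled, which is (7). ∎

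## B Proof of Theorem 5.2

Let $e_s=\frac1n\sum_i\|\hat f_{\theta_s}(x_i)-f(x_i)\|^2$. Since $M_{y_i}\in\mathcal M$ and $\hat M_{\theta_s}(x_i)$ is an $\varepsilon$-minimizer,
$$
\langle\theta_s,u_s\rangle\le\varepsilon.
$$
The map $y\mapsto\Psi(x,M_y)$ is $\Gamma^{O(1)}$-Lipschitz on the ball of radius $\Gamma$. Theorem 5.1 and Jensen's inequality therefore give
$$
\langle\theta_*,u_s\rangle\ge e_s-\varepsilon-N\Gamma^{O(1)}\delta.
$$
Projection onto $\Theta$ does not increase the distance to $\theta_*$, and $\|u_s\|\le2\Gamma^9$. Thus
$$
\|\theta_{s+1}-\theta_*\|^2\le\|\theta_s-\theta_*\|^2-2\gamma\langle\theta_*-\theta_s,u_s\rangle+\gamma\varepsilon.
$$
Summing over the rounds shows that the average of $\langle\theta_*-\theta_s,u_s\rangle$ is at most $\varepsilon$. So some round has $e_s\le3\varepsilon+N\Gamma^{O(1)}\delta$.

The mean squared error against the $y_i$ differs from $e_s$ by at most $4\Gamma\delta$. Selecting the round by that error loses at most $8\Gamma\delta$, which proves (8).

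For the second assertion, $\|\hat f-f\|^2\in[0,4\Gamma^2]$ for every $\hat f\in\mathcal H$. By Hoeffding's inequality, the empirical and population means differ by at most $\varepsilon$ for all $\hat f\in\mathcal H$, except with probability $2|\mathcal H|\exp(-n\varepsilon^2/(8\Gamma^4))$. By (5), this is at most $e^{-\sqrt n}$. The event does not involve the $y_i$. ∎

## C Proof of Theorem 5.3

### C.1 Estimation of the similarity matrix

Condition on the nodes. The true Gram matrix $G=(g_{ij})$ is feasible in (3). Let $\xi_{ij}=w_{ij}-Ew_{ij}$ on $\mathcal I_n$, and let $\xi_{ij}=0$ elsewhere.

The Poisson means sum to at most $c\Gamma n$. Hence, for sign vectors $a,b$ and $0\le\lambda\le1$,
$$
E\exp(\lambda a^\top\xi b)\le\exp(\lambda^2c\Gamma n).
$$
Take $\lambda=(c\Gamma)^{-1/2}$ and a union bound over the $4^n$ choices. With probability at least $1-e^{-n}$, every $a^\top\xi b$ is at most $4n\sqrt{c\Gamma}$.

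Grothendieck's inequality states that replacing signs by vectors of norm at most one, and products by inner products, increases this maximum by a factor below 2. Therefore
$$
\langle\xi,\hat G-G\rangle\le16n\sqrt{c\Gamma}\log\Gamma.
$$
The exponential has second derivative at least $1/\Gamma$ on $[-\log\Gamma,\log\Gamma]$. So $\ell_n(\hat G)\ge\ell_n(G)-n$ implies
$$
\frac{c}{2\Gamma n}\sum_{\mathcal I_n}(\hat G_{ij}-G_{ij})^2\le n+\langle\xi,\hat G-G\rangle.
$$
Consequently,
$$
\frac1{n^2}\sum_{\mathcal I_n}(\hat G_{ij}-G_{ij})^2=O(\Gamma^3c^{-1/2}). \tag{10}
$$

### C.2 Estimation of the feature vectors

We construct encoders $\bar f^{(d)}\in\mathcal N(L,\Gamma^2)$ that give the same similarities on $\mathcal D$ and have no larger deficiency. Their feature matrix $F\in\mathbb R^{n\times K}$ will satisfy
$$
\|\tilde G-FF^\top\|_F\le\beta n,\qquad \beta=O(\Gamma^{3/2}c^{-1/4}). \tag{11}
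$$

In case (a), take $\bar f^{(d)}=f^{(d)}$. The diagonal contributes at most $n\log^2\Gamma$ to the squared norm. Since $c\le n$, (10) gives (11).

In case (b), put $\Sigma_d=\frac1n\sum_{i:d_i=d}f^{(d)}(x_i)f^{(d)}(x_i)^\top$. By Hoeffding's inequality applied entrywise,
$$
I/(2\Gamma)\preceq\Sigma_d\preceq\Gamma I\qquad(d=1,2),
$$
except with probability $4K^2\exp(-n/\Gamma^{O(1)})$. The positive definite matrix
$$
S=\Sigma_1^{-1/2}\big(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}\big)^{1/2}\Sigma_1^{-1/2}
$$
solves $S\Sigma_1S=\Sigma_2$. This equation gives $\|S^{\pm1}\|\le\sqrt2\,\Gamma$, and hence $\|S^{\pm1/2}\|\le\Gamma$. Take $\bar f^{(1)}=S^{1/2}f^{(1)}$ and $\bar f^{(2)}=S^{-1/2}f^{(2)}$.

The two blocks of $F$ now satisfy $F_1^\top F_1=F_2^\top F_2$. Let $F_-$ be $F$ with its second block negated, so that $F^\top F_-=0$. After its within-view blocks are set to zero, $G$ equals $\frac12(FF^\top-F_-F_-^\top)$. The positive semidefinite part of this matrix is $\frac12FF^\top$. Taking that part is a projection onto a convex set, so it is 1-Lipschitz in Frobenius norm. Thus (10) again gives (11).

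In both cases, $\|ZZ^\top-FF^\top\|_F\le2\beta n$. The Powers–Størmer (1970) inequality states that $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_*$ for $P,Q\succeq0$, where $\|\cdot\|_*$ is the trace norm. Take $P=ZZ^\top$ and $Q=FF^\top$, and note that $\|Z^\top F\|_*=\|P^{1/2}Q^{1/2}\|_*\ge\operatorname{tr}(P^{1/2}Q^{1/2})$. Minimizing over orthogonal $O$, we obtain
$$
\min_O\|Z-FO\|_F^2=\operatorname{tr}P+\operatorname{tr}Q-2\|Z^\top F\|_*\le\|P-Q\|_*\le2\sqrt{2K}\,\beta n.
$$
Absorb the minimizing $O$ into the encoders $\bar f^{(d)}$. Projection onto the ball does not increase the error, so
$$
\frac1n\sum_i\|y_i-\bar f^{(d_i)}(x_i)\|=O(\Gamma c^{-1/8}). \tag{12}
$$

### C.3 Prediction for new nodes

Inequality (8) is deterministic, so it applies although $\bar f^{(d)}$ depends on the data. Apply it in each view with accuracy $\varepsilon'=\varepsilon/(64\Gamma^4)$, and average over the views with their sample proportions. By (12) and the lower bound on $c$,
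$$
\frac1n\sum_i\|\hat f^{(d_i)}(x_i)-\bar f^{(d_i)}(x_i)\|^2\le4\varepsilon'.
$$
All these vectors have norm at most $\Gamma^2$. Hence
$$
\binom n2^{-1}\sum_{\mathcal I_n}(\hat g_{ij}-g_{ij})^2\le16\Gamma^4\varepsilon'\le\varepsilon/2.
$$
For fixed encoders, the left side is a U-statistic with mean $\mathcal R(\hat g)$ and kernel in $[0,4\Gamma^8]$. By Hoeffding (1963), it deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-\lfloor n/2\rfloor\varepsilon^2/(32\Gamma^{16}))$.

Take a union bound over the choices of $D\le\Gamma$ encoders, using (5). For $C$ sufficiently large, all the failure probabilities sum to at most $e^{-\sqrt n}$. ∎

## D Proof of Theorem 5.4

We first construct an energy for a scalar network with a fixed number of units.

**Lemma D.1.** Let $F(t)=\sum_{j=1}^m\beta_j\max(t_j,0)$ with $|\beta_j|\le1$, and let $\varepsilon\le1/4$. There is a polynomial $v$ such that
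$$
v(s,t)-v(F(t),t)\ge(s-F(t))^2-\varepsilon\qquad(s\in\mathbb R,\ t\in[-1,1]^m).
$$
Its degree and the logarithm of its absolute coefficient sum are at most $(\log(1/\varepsilon))^{C_m}$.

*Proof.* Let $J=2^m$ and $\eta=\frac12(\varepsilon/(24mJ))^J$.

For $l\ge5$, put $\pi(z)=\prod_{i=0}^{l-1}(z+e^{-i/\sqrt l})$. Newman (1964) proved that
$$
\Big|\,|z|-z\,\frac{\pi(z)-\pi(-z)}{\pi(z)+\pi(-z)}\Big|\le3e^{-\sqrt l}\qquad(|z|\le1).
$$
The denominator is at least $2\pi(0)\ge e^{-l^{3/2}}$, and the coefficients of $\pi$ sum to at most $2^l$.

Apply this to each unit and take a common denominator. We get polynomials $P,Q$ such that $\rho=P/Q$ satisfies $|\rho-F|\le\eta$ and $1\le Q\le\bar Q$ on the cube. Their degrees, the logarithms of their coefficient sums, and $\log\bar Q$ are $O_m(\log^3(1/\eta))$.

The polynomial $\Pi(s,t)=\prod_{S\subseteq[m]}\big(s-\sum_{j\in S}\beta_jt_j\big)$ vanishes at $s=F(t)$. Define
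$$
v(s,t)=\lambda\int_0^s\Pi(z,t)^{2\nu}\big(Q(t)z-P(t)\big)\,dz,
$$
where $\nu=\lceil\log(16\bar Q/\varepsilon^2)\rceil$ and $\lambda=16(8J/\varepsilon)^{2\nu J}$. For fixed $t$, this is minimized at $s=\rho$.

Suppose that $\Delta=|s-\rho|\ge\varepsilon$. Take the half of the interval between $\rho$ and $s$ that is farther from $\rho$, and remove the points within $\varepsilon/(8J)$ of a root of $\Pi$. A set of length at least $\Delta/4$ remains. Integrating over it gives $v(s,t)-v(\rho,t)\ge2\Delta^2$. Thus, for every $s$,
$$
v(s,t)-v(\rho,t)\ge2\Delta^2-2\varepsilon^2.
$$
Between $\rho$ and $F$ we have $|\Pi|\le\eta(3m)^J$. Hence
$$
v(F,t)-v(\rho,t)\le16\bar Q\,4^{-\nu}\le\varepsilon^2.
$$
Since $(s-F)^2\le2\Delta^2+\varepsilon^2$ and $4\varepsilon^2\le\varepsilon$, the lemma follows. ∎

**Reduction to small networks.** Let $W$ be the orthogonal projection onto the left singular vectors of $A$ with singular values at least $\sigma=\varepsilon/\Gamma^6$. The row space of $WA$ has dimension $T'\ge T-k$.

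Take a basis matrix of this space. Multiply it by the inverse of a $T'\times T'$ submatrix of largest absolute determinant. The new basis matrix contains an identity block, and its entries are bounded by 1 by Cramer's rule. Each of its rows $\beta^j$ has at most $k+1$ nonzero entries.

Choose $a_j$ in the range of $W$ with $A^\top a_j=\beta^j$, so that $\|a_j\|\le\sqrt{k+1}/\sigma$. For any $z$, write $Wz=A\zeta$ with $\zeta$ in the row space. The singular values of the basis matrix are at least 1, so
$$
\|Wz\|^2\le\Gamma^2\|\zeta\|^2\le\Gamma^2\sum_j\langle\beta^j,\zeta\rangle^2=\Gamma^2\sum_j\langle a_j,z\rangle^2. \tag{13}
$$

Put $y'=y-A_0\tilde x$. At $y=f(x)$, the quantity $\langle a_j,y'\rangle=\langle\beta^j,h\rangle$ is a network with at most $k+1$ units. Let $v_j$ be its polynomial from Lemma D.1, with accuracy $\varepsilon/(8\Gamma^5)$. Since every $|t_i|\le2\Gamma$, we may define
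$$
e(x,y)=4\Gamma^4\sum_jv_j\Big(\frac{\langle a_j,y'\rangle}{2\Gamma},\frac t{2\Gamma}\Big)+2\|(I-W)y'\|^2.
$$
We claim that, for each $x$,
$$
e(x,y)-e(x,f(x))+\varepsilon-\|y-f(x)\|^2\quad\text{is a sum of squares in }y. \tag{14}
$$
Its nonnegativity follows by adding the inequalities of Lemma D.1, inequality (13) for $z=y-f(x)$, and
$$
\|(I-W)(y-f(x))\|^2\le2\|(I-W)y'\|^2+2\|(I-W)Ah\|^2,
$$
where $\|(I-W)Ah\|\le\sigma\Gamma^3\le\varepsilon/8$. Each of these inequalities is either quadratic in $y$ or univariate in an affine function of $y$. Nonnegative polynomials of both kinds are sums of squares, which proves (14).

**Modified encoder.** Let $2q$ bound the degree of $e$. Replace $\mathcal M$ by the set of linear functionals $\tilde E$ on polynomials in $y$ of degree at most $2q$ such that:

- $\tilde E1=1$, and $\tilde E$ is nonnegative on squares;
- $\tilde E\|y\|^2\le\Gamma^2$;
- the value of $\tilde E$ on each monomial is at most $\Gamma^{2q}$ in absolute value.

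These are semidefinite constraints, and they hold for evaluation at any $\|y\|\le\Gamma$. Use $\Psi=\tilde E[(1,y)^{\otimes2q}]\otimes\tilde x^{\otimes2q}$, let $\Theta$ be a ball, and let the encoder output $\tilde Ey$.

Applying $\tilde E$ to (14) gives (7), and $\tilde E\|y-f\|^2\ge\|\tilde Ey-f\|^2$ replaces Jensen's inequality. The norms of $\theta_*$ and $\Psi$, and the Lipschitz constant of $\Psi$ in $y$, are at most $\exp((\log(\Gamma/\varepsilon))^{C_k})$. The dimension is $(p\Gamma)^{O(q)}$. With the grid and the step size adjusted to these bounds, Supplements B and C apply unchanged. ∎

## E Proof of Theorem 6.1

Suppose a learner has complexity $(p\Gamma/\varepsilon)^C$. Take $s=4C+2$, and let $\kappa$ be given by the relevant assumption. Use a secret of length $\kappa m$, divided into $\kappa$ blocks. Keep only the samples whose $l$-th index lies in block $l$ for every $l$. A constant fraction remains, and their tuples $I=(i_1,\dots,i_\kappa)$ are uniform on $[m]^\kappa$.

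Encode $I$ by the unit vector $x=\kappa^{-1/2}(e_{i_1},\dots,e_{i_\kappa})$, and put $J=(\zeta_{l,i_l})_l$. For each $a\in\{\pm1\}^\kappa$,
$$
h_a(x)=\max\Big(\sum_la_lJ_l-\kappa+1,\ 0\Big)=\mathbf 1\{J=a\}
$$
is a ReLU unit with weights of norm $O_\kappa(\sqrt m)$.

Set $\Gamma=m$ and $\varepsilon=1/m$. For large $m$, the networks below satisfy (C-1), and the learner uses at most $m^{4C}$ samples. We stop the learner or its predictor if it exceeds its time bound, and we clip $\hat g$ to $[-1,1]$.

**Part 1.** Let $\chi(a)=\prod_la_l$. Take $f^{(1)}=h$ and $f^{(2)}_a=\log(1+\chi(a)/2)\,h_a$, with equally likely views. Both networks are full-rank. With probability $1-o(1)$ over $\zeta$, every pattern $a$ has probability at least $4^{-\kappa}$, so (C-3b) holds. Moreover,
$$
e^{g(x,x')}=1+\tfrac12\chi(J)\mathbf 1\{J=J'\}=1+\frac12\prod_l\frac{J_l+J_l'}2. \tag{15}
$$

A parity sample with label $+1$ has a tuple $I$ with density proportional to $1+\chi(J)/2$. Draw an independent uniform $I'$, and exchange $i_l$ with $i_l'$ with probability $1/2$, independently for each $l$. Averaging over the exchanges shows that the resulting pair has density proportional to (15). If the labels are uniform, the pair is uniform.

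Train the learner on such pairs. Using $m$ fresh pairs of each kind, estimate the mean of $\hat g$ on simulated pairs minus its mean on uniform pairs. With uniform labels, the difference is zero. With parity labels and a successful learner, it is
$$
\frac{\operatorname{Cov}(g,e^g)}{Ee^g}+O(\sqrt\varepsilon),
$$
where the moments are taken over uniform pairs. The first term is bounded below by a positive constant depending on $\kappa$, because $g$ takes distinct values with probabilities bounded away from zero. This gives a test with advantage at least $0.9-o(1)$, contradicting (H-1).

**Part 2.** Take $K=1$ and $f=\sum_aP(a)h_a=P(J)$. The deficiency is at most $2^\kappa$, which is below $\omega(m)$ for large $m$. Since $g_{ij}=b_ib_j$, the labels let us simulate (1) for any $c$.

On fresh pairs, a successful learner predicts $bb'$ with mean squared error at most $\varepsilon$. With uniform labels, every predictor has error at least $\operatorname{Var}(bb')=3/16$. Estimating this error contradicts (H-2).

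**Part 3.** Take $f^{(1)}=h$, with equally likely views. Let $f^{(2)}$ consist of the constant units $2^{-\kappa}P(a)$, with identity output matrix. Both networks are full-rank, and $g(x,x')=2^{-\kappa}P(J)$. The labels again let us simulate the links. With uniform labels, the prediction error on a fresh cross-view pair is at least $4^{-\kappa}/4$, so the same test contradicts (H-2). ∎
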